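# Exact Repair of Multiple Descriptions Without Excess Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source is stored as $n\ge3$ multiple descriptions, one per server, and any single failed server must be rebuilt exactly from the others. Høst-Madsen, Yang, Kim and Lee gave an achievable storage rate for this problem. We give a rate that is never larger, for every finite-alphabet memoryless source, by letting codewords belong to subsets of servers. For the unit-variance Gaussian source with mean-squared distortion we also prove a converse. Let $D_m$ be the distortion required from $m$ servers, and suppose nothing is required from fewer than $k$ servers, $1\le k\le n-1$. Then the rate-distortion bound $\frac1{2k}\log\frac1{D_k}$ per server is attainable with exact repair if and only if
$$\frac1{D_m}-1\le\frac{m(2n-m-1)}{k(2n-k-1)}\Big(\frac1{D_k}-1\Big),\qquad k\le m\le n-1 .$$
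For three servers and $k=1$, the earlier rate misses this bound whenever $D_2<D_1$. For three servers the new rate is also within $0.104$ bit of the Gaussian optimum at all distortions.

## I. Introduction

Multiple description coding [3] stores a source on several servers so that the reconstruction improves with the number of servers that answer. A storage system must also survive the loss of a server [4]. These two demands pull in opposite directions. For the reconstruction to improve, each server should add something new. For repair, each server must be determined by the rest. We ask how far the demands can be reconciled without paying in rate.

Our starting point is the main theorem of Høst-Madsen, Yang, Kim and Lee (HYKL) [1, Theorem 5]. It adds two things to the layered scheme of Puri, Pradhan and Ramchandran [5], [6]: codewords common to all servers, and parity information for repair. No converse for distributed repair is given in [1], and the possibility of better schemes is left open. We prove the following.

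1. There is an achievable rate, for any finite-alphabet source, that never exceeds the HYKL rate (Theorem 3 and Proposition 4).
2. For the Gaussian source with mean-squared distortion:
   - (a) When nothing is required from fewer than $k$ servers, we determine all distortions achievable if any $k$ servers together operate at the rate-distortion bound (Theorem 5). This holds for all $n\ge3$ and $1\le k\le n-1$, and the converse applies to all codes.
   - (b) For three servers the new rate is within $0.104$ bit of the optimum (Theorem 1). On an explicit two-dimensional set of distortions it is optimum and strictly below the HYKL rate, however the auxiliary variables of the latter are chosen (Proposition 2).

Repair of descriptions was also studied in [7] and [8]. A journal version [2] of [1] reports optimality in certain cases. We have not been able to consult its text, so all comparisons refer to [1].

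The ingredients of our scheme are known. Codewords shared by subsets of descriptions are the combinatorial message sharing of Viswanatha, Akyol and Rose [9]. Placing symbols on the edges of a complete graph is the repair-by-transfer construction of Shah, Rashmi, Kumar and Ramchandran [10]. The binning of conditionally independent descriptions comes from [5], and Tian and Chen [11] use erasure codes to give a decoder codewords that it did not receive.

The converse introduces a noisy copy of the source, as Ozarow did [12] (see also [13]). It uses Talagrand's inequality [14], which Polyanskiy and Wu applied to a different converse in [15]. The new step is Lemma 7, an inequality that exact repair forces on the Fisher informations of the source given subsets of servers.

We refer to servers as *nodes*. We write $I_k=\{1,\dots,k\}$ and $[x]^+=\max\{0,x\}$, and a set used as a subscript denotes the corresponding tuple. Logarithms are natural.

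## II. Problem Description

We use the distributed repair model of [1], with $n\ge3$. The source $X$ is i.i.d. A code of length $l$ consists of:

- encoders $M_i=f_i(X^l)$, $i\in I_n$, each with a finite range;
- a decoder $\hat X^l_J=g_J(M_J)$ for every $J\subset I_n$ with $1\le|J|\le n-1$;
- repair functions $h_i$, $i\in I_n$.

Its rate is $1/l$ times the logarithm of the size of the largest range. Its repair error is
$$P_r^{(l)}=\max_i P\big(h_i(M_{I_n\setminus\{i\}})\ne M_i\big).$$

A tuple $(R_t,D_1,\dots,D_{n-1})$ is *achievable* if there is a sequence of codes with $l\to\infty$ and $P_r^{(l)}\to0$ whose rates have upper limit at most $R_t$, and whose expected per-letter distortions at each decoder $J$ have upper limit at most $D_{|J|}$. The achievable set is closed, by a diagonal argument. Let $R^*$ be the least achievable $R_t$ for given distortions.

For finite alphabets the distortion measures are bounded and may depend on $|J|$. The *Gaussian case* means $X\sim N(0,1)$ with mean-squared distortion. There the rate-distortion theorem gives
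$$R^*\ge\frac1{2k}\log\frac1{D_k},\qquad 1\le k\le n-1. \tag{1}$$

## III. Three Nodes

The idea is easiest to see with three nodes in the Gaussian case. Take three descriptions $Y_{12},Y_{13},Y_{23}$, each equal to $X$ plus independent Gaussian noise. By [5] they can be binned so that any two bin indices can be decoded together and meet the rate-distortion bound. Store the index of $Y_{ij}$ on both node $i$ and node $j$. Each node is then an optimum source code by itself. Two nodes hold all three indices, so they obtain a smaller distortion and can rebuild the third node by copying.

For small $D_2$ we instead give each node a private description $Y_i$. Two nodes recover the third description through repair and then also use it to estimate $X$. If $Y_1,Y_2,Y_3$ are exchangeable given $X$, the resulting rate is
$$H(Y_1)-\rho+\tfrac12\big[H(Y_3|Y_1,Y_2)-\rho\big]^+,\qquad \rho=\tfrac13H(Y_{I_3}|X). \tag{2}$$
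This is a special case of Theorem 3 below.

Any two nodes form a two-description code, so $R^*$ is at least Ozarow's symmetric rate $R_O$ [12]. Put $x=\frac{D_1-D_2}{1-D_2}$ and $c_0=[1-2x]^+$. Then
$$R_O=\begin{cases}\frac14\log\frac1{D_2(1-c_0^2)}, & D_2\le \frac{D_1}{2-D_1},\\[2pt] \frac12\log\frac1{D_1}, & D_2\ge\frac{D_1}{2-D_1}.\end{cases}$$

**Theorem 1.** Consider the Gaussian case with $n=3$ and $0<D_2\le D_1<1$.

1. $R^*=\frac12\log\frac1{D_1}$ if and only if $D_2\ge\frac{2D_1}{3-D_1}$.
2. $R^*=\frac14\log\frac1{D_2}$ if $D_2\le3D_1-2$.
3. In all cases $R_O\le R^*\le R_O+\frac14\log\frac43$. The difference is less than $0.104$ bit.

*Proof.* Part 1 is Theorem 5 below with $n=3$ and $k=1$.

For the other parts put $c=[1-3x/2]^+$. Let $Y_1,Y_2,Y_3$ be jointly Gaussian with unit variances and pairwise correlation $c$. Let $X$ be a multiple of their sum plus independent Gaussian noise of variance $D_2$, scaled so that $EX^2=1$. Then $\operatorname{Var}(X|Y_{I_3})=D_2$ and
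$$\operatorname{Var}(X|Y_i)=D_2+\tfrac23(1-c)(1-D_2)\le D_1 .$$
The expression in brackets in (2) equals
$$\frac16\log\frac{(1-c)(1+2c)^2}{(1+c)^3D_2}.$$
Since $(1+2c)^2\ge(1+c)^3$ on $[0,1]$, this is nonnegative when $1-c\ge D_2$. In that case (2) gives
$$R^*\le\tfrac12I(Y_1;Y_2)+\tfrac12I(X;Y_{I_3})=\frac14\log\frac1{D_2(1-c^2)}. \tag{3}$$
If $D_2\le3D_1-2$ then $c=0$, and (3) meets (1). This proves part 2.

For part 3 we may assume $D_2\le D_1/(2-D_1)$, because lowering $D_2$ to this value leaves $R_O$ unchanged and cannot decrease $R^*$.

Suppose first that $D_1\le\frac43D_2$. A common description followed by a refinement for pairs of nodes achieves $\frac12\log\frac1{D_1}+\frac14\log\frac{D_1}{D_2}$, which is at most $R_O+\frac14\log\frac43$. This is Theorem 3 with one layer of type $(1,3)$ and the refinement $V$.

Suppose next that $D_1>\frac43D_2$. Then $x\ge\frac{D_2}{3(1-D_2)}$, and our assumption on $D_2$ gives $x\ge\frac{D_2}{1+D_2}$. The first bound for $D_2\ge\frac12$, and the second for $D_2\le\frac12$, show that $x\ge\frac23D_2$. Hence $1-c\ge D_2$ and (3) applies. As $c_0\le c$,
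$$\frac{1-c_0^2}{1-c^2}\le\frac{1-c_0}{1-c}=\frac{\min\{1,2x\}}{\min\{1,3x/2\}}\le\frac43 . \qquad\blacksquare$$

The HYKL rate, recalled in (5) below, attains the optimum in part 1 only at the trivial points $D_2=D_1$.

**Proposition 2.** Consider the Gaussian case with $n=3$ and $0<D_2<D_1<1$. The lower convex closure of the HYKL rate over all finite-valued auxiliary variables is strictly larger than $\frac12\log\frac1{D_1}$. With scalar jointly Gaussian auxiliary variables, as in the example of [1], it is at least $\frac12\log\frac4{3D_1+D_2}$.

The proof is in Appendix B.

## IV. General $n$ Nodes

The general scheme has layers $\lambda=1,\dots,L$. Layer $\lambda$ has a *type* $(k_\lambda,a_\lambda)$, where $1\le k_1\le\dots\le k_L\le n-1$ and $1\le a_\lambda\le n$. The layer is decoded by any $k_\lambda$ nodes, and it contains one random variable $Y_{\lambda A}$ for each set $A$ of $a_\lambda$ nodes.

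For $J\subset I_n$, let $\mathcal N_\lambda(J)$ be the family of $a_\lambda$-sets that meet $J$, and put $\mathbf Y_\lambda[J]=(Y_{\lambda A})_{A\in\mathcal N_\lambda(J)}$. We write $\mathbf Y_\lambda$ for the whole layer and $\mathbf Y$ for all layers. The subscript $<\lambda$ collects the layers before $\lambda$. The law of $(X,\mathbf Y)$ is *symmetric* if, for every permutation $\pi$ of $I_n$, it is unchanged when each $Y_{\lambda A}$ is replaced by $Y_{\lambda\pi(A)}$.

Define
$$\rho_\lambda=\binom n{a_\lambda}^{-1}H(\mathbf Y_\lambda|X,\mathbf Y_{<\lambda}).$$
For $\mathcal B\subset\mathcal N:=\mathcal N_\lambda(I_{k_\lambda})$, define
$$\psi_\lambda(\mathcal B)=H\big(\mathbf Y_{\lambda\mathcal B}\,\big|\,\mathbf Y_{\lambda,\mathcal N\setminus\mathcal B},\mathbf Y_{<\lambda}[I_{k_\lambda}]\big)-|\mathcal B|\rho_\lambda .$$
The function $\psi_\lambda$ is supermodular, and $\psi_\lambda(\emptyset)=0$.

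For a symmetric law, every family $\mathcal B$ of $a_\lambda$-sets satisfies
$$H(\mathbf Y_{\lambda\mathcal B}|X,\mathbf Y_{<\lambda})\ge|\mathcal B|\rho_\lambda . \tag{4}$$
This is Shearer's inequality, since the image of $\mathcal B$ under a uniform permutation contains each $a_\lambda$-set with probability $|\mathcal B|/\binom n{a_\lambda}$.

**Theorem 3 (Distributed repair).** Let $(X,\mathbf Y,V)$ be finite-valued, with $(X,\mathbf Y)$ symmetric. Suppose that

- for each $J$ with $1\le|J|\le n-2$, some function of $(\mathbf Y_\lambda[J]:k_\lambda\le|J|)$ has expected distortion at most $D_{|J|}$;
- some function of $(\mathbf Y,V)$ has expected distortion at most $D_{n-1}$.

Then $(R+R_r,D_1,\dots,D_{n-1})$ is achievable, where
$$R=\sum_{\lambda=1}^L\frac1{k_\lambda}\max_{\mathcal B}\psi_\lambda(\mathcal B)+\frac1{n-1}I(X;V|\mathbf Y),$$
$$R_r=\frac1{n-1}\sum_{\lambda:\,a_\lambda=1}\Big[H\big(Y_{\lambda\{n\}}\,\big|\,\mathbf Y_\lambda[I_{n-1}],\mathbf Y_{<\lambda}\big)-\rho_\lambda\Big]^+ .$$
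So is every point in the closed convex hull of such tuples.

The proof is in Appendix A. Layers with $a_\lambda\ge2$ need no repair information, because $n-1$ nodes meet every set of two or more nodes. Equation (2) is the case of one layer of type $(1,1)$ and constant $V$.

The theorem also holds in the Gaussian case, with differential entropies, for nondegenerate jointly Gaussian variables. To see this, quantize all variables more and more finely, using one quantizer within each layer [17]. The marginal entropies cancel in $\psi_\lambda$ and in the brackets of $R_r$. What remains are linear combinations of finite mutual informations. These converge, and so do the mean-squared errors.

We next compare with [1]. That scheme has common variables $U_k$ and private variables $Y_{ki}$ for $k\le n-2$, and a last variable $Y_{n-1}$. Put $\bar\rho_k=\frac1nH(\mathbf Y_{kI_n}|X,\mathbf U_{I_k},\mathbf Y_{I_{k-1}I_n})$. The *HYKL rate* is
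$$\sum_{k=1}^{n-2}\Big(R_{uk}+R_k+\frac{R_{rk}}{n-1}\Big)+\frac{I(X;Y_{n-1}|\mathbf U_{I_{n-2}},\mathbf Y_{I_{n-2}I_{n-1}})}{n-1}, \tag{5}$$
where
$$\begin{aligned}
R_{uk}&=\tfrac1k\big(H(U_k|\mathbf U_{I_{k-1}},\mathbf Y_{I_{k-1}I_k})-H(U_k|X,\mathbf U_{I_{k-1}},\mathbf Y_{I_{k-1}I_n})\big),\\
R_k&=\tfrac1kH(\mathbf Y_{kI_k}|\mathbf U_{I_k},\mathbf Y_{I_{k-1}I_k})-\bar\rho_k,\\
R_{rk}&=\big[H(Y_{kn}|\mathbf U_{I_k},\mathbf Y_{kI_{n-1}},\mathbf Y_{I_{k-1}I_n})-\bar\rho_k\big]^+ .
\end{aligned}$$
These are the layer rates derived in the proof of [1, Theorem 5]. We read the subscript $k-1\,I_n$ there as $I_{k-1}I_n$, in agreement with the appendix of [1]. The expression printed in that theorem is at least (5), since it counts $I(X;U_1)$ twice and conditions the subtracted entropy of the $Y_{ki}$ on all the $U_k$.

**Proposition 4.** For every symmetric distribution and decoding functions allowed in [1, Theorem 5], Theorem 3 achieves the same distortions at a rate no larger than (5).

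*Proof.* Use layers of types $(1,n),(1,1),\dots,(n-2,n),(n-2,1)$. Put $U_k$ in layer $(k,n)$ and $\mathbf Y_{kI_n}$ in layer $(k,1)$.

The maximizers of a supermodular function are closed under union. So the largest maximizer of $\psi_\lambda$ is invariant under permutations of $I_k$, and for these types it is $\emptyset$ or $\mathcal N$. By (4), $\psi_\lambda(\mathcal N)\ge0$, so $\mathcal N$ is a maximizer. The two layers therefore contribute $R_{uk}$ and $R_k$ to $R$, and $R_{rk}/(n-1)$ to $R_r$.

Let $\mathbf W=(\mathbf U_{I_{n-2}},\mathbf Y_{I_{n-2}I_{n-1}})$, and let $\mathbf W'$ be the private variables of node $n$. Give $V$ the conditional law of $Y_{n-1}$ given $(X,\mathbf W)$, conditionally independently of $\mathbf W'$. Then $(\mathbf W,V)$ attains $D_{n-1}$, and
$$I(X;V|\mathbf W,\mathbf W')\le I(X,\mathbf W';V|\mathbf W)=I(X;Y_{n-1}|\mathbf W).$$
Smaller sets of nodes obtain the same variables as in [1]. $\blacksquare$

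### A. The Gaussian case without excess rate

In the complete graph on $I_n$, the number of edges that meet a given set of $m$ nodes is
$$e_m=\sum_{r=1}^m(n-r)=\frac{m(2n-m-1)}2 .$$

**Theorem 5.** Consider the Gaussian case with $n\ge3$, $1\le k\le n-1$, all $D_m\in(0,1]$, $D_k<1$, and $D_m=1$ for $m<k$. Then $R^*=\frac1{2k}\log\frac1{D_k}$ if and only if
$$\frac1{D_m}-1\le\frac{e_m}{e_k}\Big(\frac1{D_k}-1\Big),\qquad k\le m\le n-1. \tag{6}$$
The necessity of (6) holds for arbitrary $D_1,\dots,D_{k-1}$.

For $k=1$ the assumption on $m<k$ is empty. Without repair, the codes of [5] achieve (6) with $m/k$ in place of $e_m/e_k$.

*Proof of achievability.* Use one layer of type $(k,2)$ and constant $V$. Let $Y_A=X+N_A$, with independent Gaussian noises of variance $1/s$, where $s=(1/D_k-1)/e_k$. Then $R_r=0$ and $\psi(\mathcal B)=I(X;\mathbf Y_{\mathcal B}|\mathbf Y_{\mathcal N\setminus\mathcal B})$. Hence
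$$R=\frac1kI(X;\mathbf Y[I_k])=\frac1{2k}\log(1+e_ks)=\frac1{2k}\log\frac1{D_k},$$
which meets (1). Any $m\ge k$ nodes obtain $e_m$ of the variables, and so attain distortion $1/(1+e_ms)$. By (6) this is at most $D_m$. $\blacksquare$

For the converse we study how much of the stored data remains uncertain when a slightly noisy copy of the source is known. In the rest of this section $X$ stands for $X^l$, $\gamma$ is the standard Gaussian law on $\mathbb R^l$, and $\|v\|^2=E|v|^2$.

Take a sequence of codes with bounded rates. Let $G\sim\gamma$ be independent of $X$, and for $t>0$ put $Z=X-\sqrt t\,G$. For $S\subset I_n$ define
$$F_S(t)=h(Z|M_S)-h(X|M_S),\qquad v_S=E[G|Z,M_S],$$
$$\Delta_S=E\,\mathrm{KL}\big(\mathrm{law}(G-v_S|Z,M_S)\,\big\|\,\gamma\big).$$
Because $M_S$ is a function of $X$,
$$F_S(t)=\tfrac l2\log(1+t)+H(M_S|Z). \tag{7}$$
Also $F_S(t)=I(G;Z,M_S)=E\,\mathrm{KL}(\mathrm{law}(G|Z,M_S)\|\gamma)$. Separating the conditional mean gives
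$$F_S(t)=\tfrac12\|v_S\|^2+\Delta_S. \tag{8}$$
For $S\subset S'$ we have $\|v_{S'}-v_S\|^2=\|v_{S'}\|^2-\|v_S\|^2$, and therefore
$$H(M_{S'}|Z,M_S)=\tfrac12\|v_{S'}-v_S\|^2+\Delta_{S'}-\Delta_S. \tag{9}$$

The score function of $Z$ given $M_S$ is $v_S/\sqrt t$. By de Bruijn's identity, $F_S'(t)$ is half the conditional Fisher information, and Fisher information does not increase when independent noise is added [18]. So $F_S$ is concave and $tF_S'(t)=\frac12\|v_S\|^2$. It follows that
$$0\le\Delta_S=F_S(t)-tF_S'(t)\le2F_S(t)-F_S(2t). \tag{10}$$

The functions $F_S/l$ are concave and locally uniformly bounded. We pass to a subsequence along which each converges on $(0,\infty)$ to a concave function $\varphi_S\ge0$. Suppose that
$$\varphi_S(t)=O(t)\quad\text{as }t\to0,\ \text{for every }S. \tag{11}$$
By concavity, the finite limits
$$q(S)=\lim_{t\to0}2\varphi_S(t)/t$$
then exist, and $q(\emptyset)=1$.

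Call a quantity $z$ *negligible* if $\lim_{t\to0}\limsup_{l\to\infty}|z|/(lt)=0$. By (10) and (8),
$$\delta:=\max_S\Delta_S\quad\text{and}\quad\|v_S\|^2-lt\,q(S)\quad\text{are negligible.} \tag{12}$$

Thus, given $(Z,M_S)$, the vector $G$ is close to a shifted standard Gaussian, for all $S$ at once. We exploit this through the quadratic Wasserstein distance $W_2$. For a random vector $O$ and a conditioning variable $Q$, put
$$w(O|Q)=\big(E\,W_2^2(\mathrm{law}(O|Q),\gamma)\big)^{1/2}.$$
Talagrand's inequality [14] states that $W_2^2(\mu,\gamma)\le2\,\mathrm{KL}(\mu\|\gamma)$ for every law $\mu$ on $\mathbb R^l$. Hence
$$w(G-v_S|Z,M_S)\le\eta:=\sqrt{2\delta}\qquad\text{for all }S. \tag{13}$$

**Lemma 6.** Let all vectors below have finite second moments.

(a) If $M$ is finite-valued and the vector $p$ is a function of $(M,Q)$, then
$$I(M;O|Q)\ge E\langle p,O\rangle-\tfrac12\|p\|^2-\|p\|\,w(O|Q).$$

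(b) Let $Q$ and the vector $u$ be functions of $Q'$. Suppose $w(\xi|Q')\le\eta$ and $w(u+\xi|Q)\le\eta$. If $G'\sim\gamma$ is independent of $(Q',\xi)$ and $\alpha,\beta\in[0,1]$, then
$$w\big(\alpha u+\beta\xi+\sqrt{1-\beta^2}\,G'\,\big|\,Q\big)\le3\eta .$$

*Proof.* Using conditionally optimal couplings, we can generate from $(O,Q)$ and fresh randomness a vector $O^*\sim\gamma$ that is independent of $Q$ and satisfies $\|O-O^*\|=w(O|Q)$. By data processing and the variational formula for relative entropy,
$$I(M;O|Q)\ge I(M;O^*|Q)=E\,\mathrm{KL}(\mathrm{law}(O^*|M,Q)\|\gamma)\ge E\langle p,O^*\rangle-\tfrac12\|p\|^2 .$$
The Cauchy–Schwarz inequality now gives (a).

For (b), generate in the same way $\xi^*\sim\gamma$, independent of $Q'$, with $\|\xi-\xi^*\|\le\eta$. Replacing $\xi$ by $\xi^*$ moves the vector in the statement by at most $\eta$. Given $Q'$, the resulting vector has law $N(\alpha u,I)$. So, given $Q$, it has the same law as $\alpha(u+\xi^*)+\sqrt{1-\alpha^2}\,G'$.

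Since $w(u+\xi^*|Q)\le2\eta$, there is $G^*\sim\gamma$, independent of $(Q,G')$, within distance $2\eta$ of $u+\xi^*$. The vector $\alpha G^*+\sqrt{1-\alpha^2}\,G'$ has conditional law $\gamma$. The triangle inequality gives the bound $\eta+2\eta$. $\blacksquare$

**Lemma 7.** Suppose that $P_r^{(l)}\to0$ and that (11) holds. Let $C\subset I_n$, $i\notin C$ and $T=C\cup\{i\}$. Then
$$q(T)-q(C)+\sum_{j\notin T}\big(q(T\cup\{j\})-q(T)\big)\le\sum_{j\notin T}\big(q(C\cup\{j\})-q(C)\big).$$

Without its first term, $q(T)-q(C)$, this inequality would be submodularity. That term is the contribution of repair.

*Proof.* Put $Q=(Z,M_C)$ and, for $j\notin T$,
$$u=v_T-v_C,\quad \xi=G-v_T,\quad p_j=v_{C\cup\{j\}}-v_C,\quad p_j'=v_{T\cup\{j\}}-v_T .$$
Fix $\theta\in(0,1)$, and let $G'\sim\gamma$ be independent of $(X,G)$. We form two observations,
$$O_1=\theta u+\xi,\qquad O_2=u+\theta\xi+\sqrt{1-\theta^2}\,G'.$$
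The first weakens the part of $G$ that node $i$ explains, and the second weakens the remainder. By (13) and Lemma 6(b) with $Q'=(Z,M_T)$, both $w(O_1|Q)$ and $w(O_2|Q)$ are at most $3\eta$.

*Step 1: the two observations leave little uncertainty about node $j$.* We have
$$O_1+O_2=(1+\theta)(G-v_C)+\sqrt{1-\theta^2}\,G',$$
so $E\langle p_j,O_1+O_2\rangle=(1+\theta)\|p_j\|^2$. Applying Lemma 6(a) to each observation gives
$$I(M_j;O_1|Q)+I(M_j;O_2|Q)\ge\theta\|p_j\|^2-6\eta\|p_j\| .$$
By (9), $H(M_j|Q)\le\frac12\|p_j\|^2+\delta$. Therefore
$$H(M_j|Q,O_1)+H(M_j|Q,O_2)\le(1-\theta)\|p_j\|^2+6\eta\|p_j\|+2\delta. \tag{14}$$

*Step 2: the uncertainty left by $O_1$.* Given $(Z,M_T)$, the vector $u$ is fixed and $\xi$ has mean zero. Hence
$$I(M_i;O_1|Q)\le E\,\mathrm{KL}(\mathrm{law}(O_1|Z,M_T)\|\gamma)=\tfrac{\theta^2}2\|u\|^2+\Delta_T .$$
With (9) this gives $H(M_i|Q,O_1)\ge\frac{1-\theta^2}2\|u\|^2-\delta$.

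By Fano's inequality, $H(M_i|M_{I_n\setminus\{i\}})=o(l)$. Since $Q$ contains $M_C$,
$$\sum_{j\notin T}H(M_j|Q,O_1)\ge H(M_i|Q,O_1)-o(l)\ge\tfrac{1-\theta^2}2\|u\|^2-\delta-o(l). \tag{15}$$

*Step 3: the uncertainty left by $O_2$.* Given $(Z,M_T)$, observing $O_2$ is the same as observing
$$O_2-u=\theta p_j'+\big[\theta(G-v_{T\cup\{j\}})+\sqrt{1-\theta^2}\,G'\big].$$
Given $(Z,M_{T\cup\{j\}})$, the bracket has mean zero. The channel $y\mapsto\theta y+\sqrt{1-\theta^2}\,G'$ preserves $\gamma$. By data processing, the expected relative entropy of the conditional law of the bracket with respect to $\gamma$ is therefore at most $\Delta_{T\cup\{j\}}$. As in Step 2,
$$I(M_j;O_2|Z,M_T)\le\tfrac{\theta^2}2\|p_j'\|^2+\Delta_{T\cup\{j\}}.$$
With (9) this gives
$$H(M_j|Q,O_2)\ge H(M_j|Z,M_T,O_2)\ge\tfrac{1-\theta^2}2\|p_j'\|^2-\delta. \tag{16}$$

*Step 4: the limit.* Sum (14) over $j\notin T$ and insert (15) and (16):
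$$\frac{1-\theta^2}2\Big(\|u\|^2+\sum_j\|p_j'\|^2\Big)\le(1-\theta)\sum_j\|p_j\|^2+6\eta\sum_j\|p_j\|+3n\delta+o(l).$$
The last three terms are negligible by (12). Divide by $(1-\theta)lt$, let $l\to\infty$, and then let $t\to0$. By (12) we obtain the claimed inequality with its left side multiplied by $(1+\theta)/2$. Finally let $\theta\to1$. $\blacksquare$

*Proof of the converse in Theorem 5.* Take a sequence of codes achieving the rate $\frac1{2k}\log\frac1{D_k}$ and the given distortions. For $|K|=k$ we have
$$h(X|M_K)=h(X)-H(M_K)\ge\tfrac l2\log(2\pi eD_k)-o(l).$$
The distortion constraint gives
$$h(Z|M_K)\le\tfrac l2\log\big(2\pi e(D_k+t)\big)+o(l).$$
Thus $\varphi_K(t)\le\frac12\log(1+t/D_k)$. For any $S$, $H(M_S|Z)\le\sum_{|K|=k}H(M_K|Z)$, so (11) follows from (7). Moreover $q(K)\le1/D_k$.

For $1\le|S|=m\le n-1$, the reconstruction $\hat X_S$ satisfies
$$E\langle v_S,\hat X_S-Z\rangle=E\langle G,\hat X_S-Z\rangle=l\sqrt t,\qquad\|\hat X_S-Z\|^2\le l(D_m+t)+o(l). \tag{17}$$
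By Cauchy–Schwarz and (12), $q(S)\ge1/D_m$.

Let $q_m$ be the average of $q(S)$ over the sets of size $m$, and let $b_m=q_m-q_{m-1}$. Averaging Lemma 7 over all $(C,i)$ with $|C|=m-1$ gives $b_m+(n-m)b_{m+1}\le(n-m)b_m$. That is,
$$\frac{b_{m+1}}{n-m-1}\le\frac{b_m}{n-m},\qquad1\le m\le n-2 .$$
Now $(q_m-1)/e_m$ is the mean of the numbers $b_r/(n-r)$, $r\le m$, with weights $n-r$. It is therefore nonincreasing in $m$. For $k\le m\le n-1$ we conclude that
$$\frac{1/D_m-1}{e_m}\le\frac{q_m-1}{e_m}\le\frac{q_k-1}{e_k}\le\frac{1/D_k-1}{e_k}. \qquad\blacksquare$$

## V. Conclusion

Exact repair of multiple descriptions need not cost any rate. In the Gaussian case, when any $k$ nodes must meet the rate-distortion bound and nothing is required from fewer, codewords shared by pairs of nodes are optimum at all higher levels simultaneously.

We have not determined $R^*$ outside the regions of Theorems 1 and 5, apart from the $0.104$ bit approximation for three nodes. Constraints on fewer than $k$ nodes, and repair of several simultaneous failures, also remain open.

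## Appendix A: Proof of Theorem 3

We use random binning throughout. A *bin index of rate $r$* is the value of a random map that sends each sequence, independently and uniformly, to one of $\lceil e^{lr}\rceil$ values. Different maps are independent.

We need the following result of Yassaee, Aref and Gohari [16, Theorem 1]. Let $(X,W_1,\dots,W_p)^l$ be i.i.d. on finite alphabets, and let $B_j$ be a bin index of $W_j^l$ of rate $r_j$. Suppose $\sum_{j\in S}r_j<H(W_S|X)$ for every nonempty $S$. Then the total variation distance between the law of $(X^l,B_{I_p})$ and the product of the law of $X^l$ with the uniform law tends to zero, on average over the maps.

### A. Codebook generation

Fix $\epsilon>0$, and let $N$ be the number of variables $Y_{\lambda A}$. Put $r_\lambda=\max_{\mathcal B}\psi_\lambda(\mathcal B)/k_\lambda\ge0$. For $a_\lambda=1$, let $\sigma_\lambda$ be the term $[\,\cdot\,]^+$ of layer $\lambda$ in $R_r$. We use three kinds of bin indices.

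1. *Public indices.* There is one for each $Y_{\lambda A}^l$, of rate $[\rho_\lambda-\epsilon]^+$, and one for $V^l$, of rate $[H(V|X,\mathbf Y)-\epsilon]^+$. Call their collection $B$.
2. *Node indices.* There is one for each $\mathbf Y_\lambda[\{i\}]^l$, of rate $r_\lambda+(N+2)\epsilon$.
3. *Repair indices.* There is one for each $\mathbf Y_\lambda^l$ with $a_\lambda=1$, of rate $\sigma_\lambda+3\epsilon$, and one for $V^l$, of rate $I(X;V|\mathbf Y)+3\epsilon$.

We choose the typicality parameter so small that each conditionally typical set below has at most $e^{l(H+\epsilon)}$ elements, where $H$ is the corresponding conditional entropy. We also require that typical sequences meet the distortion constraints to within $\epsilon$.

### B. Encoding

We first analyze an ideal experiment, in which $(X,\mathbf Y,V)^l$ is i.i.d. and $B$ is known to all decoders.

Node $i$ stores its node indices. The repair indices are concatenated and split into $n-1$ bit strings of equal length. Their sum modulo 2 is appended as an $n$th string, and each node stores one string. Any $n-1$ nodes therefore know all repair indices.

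The rate per node is $R+R_r+O(\epsilon)$. The content of every node is a function of $(\mathbf Y,V)^l$.

### C. Decoding

A set $K$ of $k_\lambda$ nodes that knows $\mathbf Y_{<\lambda}[K]^l$ looks for the unique value of $\mathbf Y_\lambda[K]^l$ that is jointly typical with it and agrees with the public indices and the node indices of $K$. A larger set $J$ does this for each of its $k_\lambda$-subsets and so obtains $\mathbf Y_\lambda[J]^l$. Since the $k_\lambda$ are nondecreasing, the earlier layers are available when needed. The reconstruction functions are applied letter by letter.

### D. Repair

A set of $n-1$ nodes obtains in this way every $Y_{\lambda A}^l$ except the private sequences of the missing node. It recovers those in increasing order of $\lambda$. At layer $\lambda$ it takes the unique sequence that is jointly typical with the rest of that layer and with $\mathbf Y_{<\lambda}^l$, and that agrees with the public and repair indices. It recovers $V^l$ from $\mathbf Y^l$ in the same way.

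Knowing $(\mathbf Y,V)^l$, it can form the reconstruction for $D_{n-1}$ and recompute the content of the missing node.

### E. Analysis of decoding error

By symmetry take $K=I_{k_\lambda}$. For $\mathcal B\subset\mathcal N_\lambda(K)$, let $\nu(\mathcal B)$ be the number of nodes of $K$ that lie in some member of $\mathcal B$. We claim that
$$\psi_\lambda(\mathcal B)\le\nu(\mathcal B)\,r_\lambda . \tag{18}$$
The function $\nu$ is submodular, so $\psi_\lambda-r_\lambda\nu$ is supermodular and has a largest maximizer. That maximizer is invariant under permutations of $K$. If it is empty, the maximum is zero. Otherwise it has $\nu=k_\lambda$, and the maximum is at most zero by the definition of $r_\lambda$. This proves (18).

Consider the typical candidates that are wrong exactly in the components $\mathcal B\ne\emptyset$. There are at most $e^{l(\psi_\lambda(\mathcal B)+|\mathcal B|\rho_\lambda+\epsilon)}$ of them. Each must match $|\mathcal B|$ public indices and $\nu(\mathcal B)\ge1$ node indices by chance. The probability that one does is at most
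$$\exp\Big(l\big[\psi_\lambda(\mathcal B)+(|\mathcal B|+1)\epsilon-\nu(\mathcal B)\big(r_\lambda+(N+2)\epsilon\big)\big]\Big)\le e^{-l\epsilon}.$$

### F. Analysis of repair error

For a missing private sequence, let $H=H(Y_{\lambda\{n\}}|\mathbf Y_\lambda[I_{n-1}],\mathbf Y_{<\lambda})$. There are at most $e^{l(H+\epsilon)}$ typical candidates. The public and repair indices have total rate at least $H+2\epsilon$, so the error probability is at most $e^{-l\epsilon}$. The same holds for $V^l$, with $H=H(V|\mathbf Y)$.

The number of error events does not depend on $l$. Hence, in the ideal experiment, with probability tending to one the sequences are typical and all decoding and repair operations succeed.

### G. Removing the public indices

Consider a nonempty collection of variables whose public indices have positive rate. By the chain rule and (4), its entropy given $X$ is at least the sum of the corresponding $\rho_\lambda$, plus $H(V|X,\mathbf Y)$ if it contains $V$. This exceeds the sum of the rates of its public indices, so the result of [16] applies.

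Now draw $B$ uniformly and independently of $X^l$. Let the encoder draw $(\mathbf Y,V)^l$ from its conditional law given $(X^l,B)$ in the ideal experiment, and arbitrarily where that law is undefined. The two experiments differ by a vanishing total variation distance, so the probability of success still tends to one.

Fix values of the maps, of $B$, and of the encoder's random seed for which the probability of success is at least its average. This gives a deterministic code with vanishing repair error. Since the distortion measures are bounded, its distortions are at most $D_m+\epsilon+o(1)$. Letting $\epsilon\to0$ proves achievability. The codes exist for all large $l$, so time sharing gives the convex hull. $\blacksquare$

## Appendix B: Proof of Proposition 2

Write $U$ for the common variable, $Y_1,Y_2,Y_3$ for the private variables and $V$ for the last variable. For $n=3$, the rate (5) is
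$$I(X;U)+H(Y_1|U)-\bar\rho+\tfrac12I(X;V|U,Y_{I_2})+\tfrac12\big[H(Y_3|U,Y_{I_2})-\bar\rho\big]^+, \tag{19}$$
with $\bar\rho=\frac13H(Y_{I_3}|X,U)$.

### A. Arbitrary auxiliary variables

A time-sharing variable can be included in $U$ without increasing (19). Let $\tau=3H(Y_1|X,U)-3\bar\rho\ge0$ be the total correlation of $Y_1,Y_2,Y_3$ given $(X,U)$. Since $H(Y_3|X,U,Y_{I_2})\ge\bar\rho-\tau$, the rate (19) is at least
$$I(X;U,Y_1)+\tfrac\tau3+\tfrac12I(X;V|U,Y_{I_2})+\tfrac12\big[I(X;Y_3|U,Y_{I_2})-\tau\big]^+ .$$
Suppose the first claim is false. Then there is a sequence of distributions, meeting the distortion constraints in the limit, along which $I(X;U,Y_1)\to\frac12\log\frac1{D_1}$ and
$$\tau\to0,\qquad I(X;V|U,Y_{I_2})\to0,\qquad I(X;Y_3|U,Y_{I_2})\to0 .$$

We apply the definitions of Section IV-A with $l=1$ and with $(U,Y_S)$ in place of $M_S$, taking limits along a subsequence of these distributions. Equations (8), (10) and (17) remain valid, and (7) becomes
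$$F_S(t)=\tfrac12\log(1+t)+I(X;U,Y_S|Z).$$
By symmetry we may index $\varphi$ and $q$ by $|S|$. We have three facts.

- As in the converse of Theorem 5, $\varphi_1(t)\le\frac12\log(1+t/D_1)$.
- Since $I(X;Y_{I_2}|U,Z)\le2I(X;Y_1|U,Z)+\tau$, we have $\varphi_2-\varphi_0\le2(\varphi_1-\varphi_0)$.
- Adjoining $Y_3$ to $(U,Y_{I_2})$ raises $F$ by at most $I(X;Y_3|U,Y_{I_2})$, so it leaves the limit $\varphi_2$ unchanged. The same holds for $V$.

So (11) and (12) hold. Together with (17), these facts give
$$q_1=1/D_1,\qquad q_3=q_2\ge1/D_2,\qquad q_3-q_0\le2(q_1-q_0). \tag{20}$$

In what follows, limits are taken first along the sequence and then as $t\to0$. Let $\hat X_i=E[X|U,Y_i]$. Expanding the square and using (17) and $q_1=1/D_1$ gives
$$\big\|v_{\{i\}}/\sqrt t-(\hat X_i-Z)/D_1\big\|\to0 .$$
Hence $\zeta_i:=(v_{\{i\}}-v_\emptyset)/\sqrt t$ differs from $(\hat X_i-E[\hat X_i|U,Z])/D_1$ by a term of vanishing norm.

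For $i\ne j$ we have $I(Y_i;Y_j|U,Z)\le\tau+I(X;Y_i|U,Z)\to0$. By Pinsker's inequality, the joint law of $(Y_i,Y_j,U,Z)$ approaches in total variation the law that makes $Y_i$ and $Y_j$ conditionally independent given $(U,Z)$. Under both laws $E\hat X_i^2\hat X_j^2\le EX^4=3$. The expected conditional covariance of $\hat X_i$ and $\hat X_j$ therefore tends to zero, and so $E\zeta_i\zeta_j\to0$.

Put $\zeta=(v_{I_3}-v_\emptyset)/\sqrt t$. Then $E\zeta\zeta_i=\|\zeta_i\|^2$. Expanding $\|\zeta-\zeta_1-\zeta_2-\zeta_3\|^2\ge0$ gives $q_3-q_0\ge3(q_1-q_0)$. Since $q_1\ge q_0$, this and (20) force $q_3=q_1=q_0$. Thus $1/D_2\le1/D_1$, which contradicts $D_2<D_1$.

### B. Gaussian auxiliary variables

Let $r=\operatorname{Var}(X|U)$, $a=\operatorname{Var}(X|U,Y_{I_3})$ and $b=\min\{a,D_2\}$. Let $c\in(-\frac12,1)$ be the correlation of $Y_1$ and $Y_2$ given $U$. Replacing $[z]^+$ by $z$ shows that (19) is at least
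$$I(X;U)+\tfrac12I(Y_1;Y_2|U)+\tfrac12I(X;Y_{I_3}|U)+\tfrac12I(X;V|U,Y_{I_2}).$$
As $I(X;V|U,Y_{I_2})\ge\frac12\log\frac ab$, this is at least $-\frac14\log\big((1-c^2)rb\big)$.

On the other hand, $3D_1\ge3\operatorname{Var}(X|U,Y_1)=2(1-c)r+(1+2c)a$. Therefore
$$3D_1+D_2\ge2(1-c)r+2(1+c)b\ge4\sqrt{(1-c^2)rb}.$$
The rate is thus at least $\frac12\log\frac4{3D_1+D_2}$. This function is continuous and convex in $(D_1,D_2)$, so the bound passes to the convex closure. $\blacksquare$
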